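# Compressed sensing of sparse tensors from optimally few separable measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modewise compressed sensing multiplies each mode of a tensor by a small matrix. Friedland, Li, Schonfeld and Bernal proved that a $k$-sparse tensor of order $d$ can be recovered from such data, at the price of $(2ck)^d\prod_i\ln(N_i/k)$ measurements. We show that, for Bernoulli factors, the diagonal of the measurement tensor suffices. If the tensor has $N$ entries and $k$ does not exceed any mode dimension, then $O(k\ln(N/k))$ diagonal entries allow $\ell_1$-minimization to recover all $k$-sparse tensors simultaneously. Recovery is stable under noise and approximate sparsity. All constants are absolute, and in particular independent of $d$. The number of measurements is optimal up to a constant, even among unstructured measurement matrices. Earlier bounds for these measurements lose either a factor exponential in $d$ or powers of $\ln k$.

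## 1 Introduction

A vector $x\in\mathbb R^N$ with at most $k$ nonzero entries is called $k$-sparse. Compressed sensing reconstructs it from $y=Ax\in\mathbb R^m$ by solving
$$\hat x=\arg\min_w\|w\|_1\quad\text{s.t.}\quad Aw=y. \tag{1}$$
This succeeds for all $k$-sparse vectors exactly when $A$ has the null space property NSP$_k$: every nonzero $w\in\ker A$ satisfies $\|w_S\|_1<\|w_{S^c}\|_1$ whenever $|S|\le k$. Unstructured random matrices have this property with
$$m\asymp k\ln(eN/k) \tag{2}$$
rows, and this order cannot be improved [2].

For a tensor $\mathcal X\in\mathbb R^{N_1\times\cdots\times N_d}$ with $N=N_1\cdots N_d$ entries, one would like measurements that act on the modes separately. Kronecker compressed sensing (KCS) [3] and Generalized Tensor Compressed Sensing (GTCS) [1] both acquire
$$\mathcal Y=\mathcal X\times_1U_1\times_2\cdots\times_dU_d,\qquad U_i\in\mathbb R^{m_i\times N_i}. \tag{3}$$
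The main theorems of [1] recover every $k$-sparse $\mathcal X$ from $\mathcal Y$ when each $U_i$ has NSP$_k$. With Gaussian or Bernoulli factors they use
$$(2ck)^d\prod_{i=1}^d\ln(N_i/k) \tag{4}$$
measurements, and the error bound stated for noise of norm $\varepsilon$ is $C_2^d\varepsilon$. The authors identify the compression ratio as the main drawback of their method. A factor $k^d$ is unavoidable if all of $\mathcal Y$ is acquired (see [4] and Section 3.5). Other work on (3) obtains better ratios by restricting the support pattern [5, 6, 7].

Our objective is to reach (2) with separable measurements and arbitrary supports. We take Bernoulli factors with $m$ rows each and acquire only the $m$ diagonal entries $y_{l,\dots,l}$. We prove that, with probability at least $1-p$,
$$m\ge c_0k\Big(H+\ln\frac2p\Big),\qquad H:=\ln N+d\min\{d,\ln 2k\}, \tag{5}$$
entries suffice for uniform and stable recovery. Here $c_0$ is an absolute constant. The bound (4) is meaningful only for $k\le\min_iN_i$, and in that range $H\le6\ln(N/k)$. Thus (4) is replaced by (2). The error bound $C_2^d\varepsilon$ is replaced by $20\varepsilon$.

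The diagonal entries are independent rank-one measurements, also called Khatri–Rao measurements. Two earlier approaches to them are closest to our result.

* They are samples of a bounded orthonormal system. The bounds of Haviv and Regev [8] and of Brugiapaglia, Dirksen, Jung and Rauhut [9] therefore give $m=O(k\ln^2(2k)\ln N)$. By the lower bound of Błasiok et al. [10], an argument using only boundedness and orthonormality cannot in general go below $k\ln k\,\ln(N/k)$.
* The small-ball method [11], combined with hypercontractivity, gives $m=e^{O(d)}k\ln N$.

For $k\le\min_iN_i$, condition (5) has neither loss. Other related results have different aims. The paper [12] embeds individual fixed tensors. The algorithms of [13, 14] run in sublinear time, but use more measurements. Sparse interpolation [15] needs only $2k$ rank-one measurements, but is designed for exact data.

Our theorem concerns random factors rather than arbitrary NSP$_k$ factors, and it solves one $\ell_1$ problem in $N$ variables, as KCS does. Section 3.3 also gives intermediate schemes that retain the serial and parallel decoders of [1].

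The proof decomposes a function into level sets, as in [16, 8]. It describes these sets through the mistakes of an exponentiated-gradient learner [17], in the manner of sample compression [18]. A PAC-Bayesian argument with a second sample [19] turns short descriptions into sampling estimates. The step that exploits the tensor structure is a recursive construction of sets that nearly contain the level sets. Inside them, a mistake can be specified with a bounded amount of information, instead of about $\ln k$. We treat vectors first and tensors afterwards.

## 2 Compressed Sensing of Vectors

### 2.1 Vector and Entropy Notation

The letter $c$ denotes positive absolute constants that may change from line to line. Fix an integer $k\ge1$ and put
$$\|x\|_*^2:=\|x\|_2^2+\|x\|_1^2/k .$$
Let $(\Omega,\mu)$ be a finite probability space, and let $(\phi_\alpha)$ be $N\ge2$ real orthonormal functions on it with $|\phi_\alpha|\le1$. Write $f_x=\sum_\alpha x_\alpha\phi_\alpha$. Then $\int f_x^2\,d\mu=\|x\|_2^2$ and $|f_x|\le\|x\|_1$.

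The letters $t$ and $v$ always range over $\{2^j:j\in\mathbb Z\}$. For $y>0$,
$$y\le\sum_{t\le y}t\le2y,\qquad\sum_{t>y}\frac1t\le\frac2y. \tag{6}$$
Let $T(x)=\{t:t\le\|x\|_1^2\}$. The level set $\{f_x^2\ge t\}$ is empty for $t\notin T(x)$.

A *prior* is a probability distribution on the subsets of $\Omega$. For a random set $B$, let $D(B\|\pi)$ be the relative entropy of its law with respect to the prior $\pi$. We use the chain rule, convexity, and the fact that applying a map cannot increase relative entropy. If $\pi\ge w\pi_0$ for a prior $\pi_0$ and a number $w>0$, then $D(B\|\pi)\le D(B\|\pi_0)+\ln(1/w)$. We also use the variational inequality
$$\mathbb E\,F(B)\le D(B\|\pi)+\ln\mathbb E_{B'\sim\pi}\,e^{F(B')}. \tag{7}$$

**Definition 1 (Cover).** A *cover* of $x$ is a family $\mathbf B=(B_t)_{t\in T(x)}$ of random subsets of $\Omega$. With all sums taken over $T(x)$, define
$$\begin{aligned}
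\operatorname{size}\mathbf B&=\sum_t t\,\mathbb E\,\mu(B_t),\\
\operatorname{loss}\mathbf B&=\sum_t t\,\mathbb E\,\mu(\{f_x^2\ge t\}\setminus B_t),\\
\operatorname{cost}_\pi\mathbf B&=\sum_t t\,\big(1+D(B_t\|\pi)\big).
\end{aligned}$$

These quantities depend only on the individual laws of the sets $B_t$. The zero vector has the empty cover. Covers are used only in the analysis. They may depend on $x$, but priors may not.

### 2.2 Refinement of Covers

The following lemma trims a cover down to the level sets.

**Lemma 1.** Let $\pi$ be a prior, $\nu$ a probability measure on $\Omega$, $J$ a nonempty set of indices, and $0<\theta\le1/2$. There is a prior $\pi'$, depending only on these data, with the following property. For every $x$ supported in $J$ and every cover $\mathbf C$ of $x$, there is a cover $\mathbf B$, with $B_t$ coupled to $C_t$, such that almost surely
$$\nu\big((C_t\cap\{f_x^2\ge t\})\setminus B_t\big)\le\theta\nu(C_t),\qquad
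\nu\big(B_t\setminus\{f_x^2\ge t/4\}\big)\le\theta\nu(C_t). \tag{8}$$
Moreover,
$$\operatorname{cost}_{\pi'}\mathbf B\le6\operatorname{cost}_\pi\mathbf C+128\ln(4/\theta)\ln(2|J|)\,\|x\|_1^2. \tag{9}$$
If $\nu=\mu$, then also
$$\operatorname{loss}\mathbf B\le\operatorname{loss}\mathbf C+\theta\operatorname{size}\mathbf C,\qquad
\operatorname{size}\mathbf B\le8\|x\|_2^2+\theta\operatorname{size}\mathbf C. \tag{10}$$

*Proof.* Assume $x\ne0$, and set
$$t_0=\max T(x),\quad t_j=2^{-j}t_0,\quad a=\sqrt{2t_0},\quad\gamma_j=\frac{\sqrt{t_j}}{4a}=2^{-(j+5)/2}.$$
The numbers $\gamma_j$ do not depend on $x$. Let $\Phi=\{\pm\phi_\alpha:\alpha\in J\}$. Since $\|x\|_1\le a$, there is a probability distribution $q^*$ on $\Phi$ with $f_x/a=\sum_\varphi q^*(\varphi)\varphi$.

*The cover.* We maintain a distribution $q$ on $\Phi$, initially uniform, and write $g=\sum_\varphi q(\varphi)\varphi$. The distribution is carried over from each round to the next. Round $j=0,1,2,\dots$ has three steps.

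1. Draw $C=C_{t_j}$ independently of the past.
2. Let $W=\{z\in C:|f_x(z)/a-g(z)|>\gamma_j\}$. If $\nu(W)>\theta\nu(C)$, draw $z$ from $\nu(\cdot\mid W)$ and let $\eta$ be the sign of $f_x(z)/a-g(z)$. Multiply each $q(\varphi)$ by $e^{\gamma_j\eta\varphi(z)}$, normalize, and repeat this step.
3. Output $B_{t_j}=\{z\in C:|g(z)|\ge3\gamma_j\}$.

By Hoeffding's lemma, an update decreases $D(q^*\|q)$ by
$$\gamma_j\eta\frac{f_x(z)}a-\ln\sum_\varphi q(\varphi)e^{\gamma_j\eta\varphi(z)}
\ge\gamma_j\eta\Big(\frac{f_x(z)}a-g(z)\Big)-\frac{\gamma_j^2}2\ge\frac{\gamma_j^2}2 .$$
Initially $D(q^*\|q)\le\ln(2|J|)$. Hence every round terminates, and the numbers $n_j$ of updates satisfy
$$\sum_jt_jn_j\le32a^2\ln(2|J|)\le64\ln(2|J|)\|x\|_1^2. \tag{11}$$

At the end of round $j$ we have $\nu(W)\le\theta\nu(C)$. For $z\in C\setminus W$, the inequality $|f_x(z)|\ge\sqrt{t_j}$ implies $z\in B_{t_j}$, and $z\in B_{t_j}$ implies $|f_x(z)|\ge\sqrt{t_j}/2$. This proves (8). Then (10) follows from (6).

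*The prior.* Let $\pi'$ be the law of the output of the following procedure, which does not use $x$. Choose $j\ge0$ with probability $2^{-j-1}$ and run rounds $0,\dots,j$, starting from the uniform $q$. In each round, draw $C$ from $\pi$. If $\nu(C)>0$, toss a fair coin repeatedly to decide whether to make another update. For an update, draw $z$ from $\nu(\cdot\mid C)$ and a uniform sign $\eta$. After round $j$, output the set in step 3.

In both procedures the output is the same function of the record of choices. We compare the laws of the two records by the chain rule. The choice of $j$ contributes $(j+1)\ln2$. In round $i$, the set contributes $D(C_{t_i}\|\pi)$, the decision to stop contributes at most $\ln2$, and each update contributes at most $\ln2+\ln(1/\theta)+\ln2$. Therefore
$$1+D(B_{t_j}\|\pi')\le\sum_{i\le j}\Big[3\big(1+D(C_{t_i}\|\pi)\big)+\ln(4/\theta)\,\mathbb En_i\Big].$$
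Multiply by $t_j$ and sum over $j$. Since $\sum_{j\ge i}t_j=2t_i$, (11) gives (9). ∎

### 2.3 Recovery from Covers

Let $z_1,\dots,z_m$ be independent points with law $\mu$, and define
$$Ax=m^{-1/2}\big(f_x(z_1),\dots,f_x(z_m)\big).$$
The next theorem reduces recovery to the construction of covers.

**Theorem 1.** Suppose that there is a prior $\pi$ for which every $x$ has a cover $\mathbf C$ with
$$\operatorname{loss}\mathbf C\le\tfrac1{80}\|x\|_*^2,\qquad\operatorname{size}\mathbf C\le9\|x\|_*^2,\qquad\operatorname{cost}_\pi\mathbf C\le\Gamma\|x\|_1^2 .$$
Let $0<p<1$ and $m\ge c_1k(\Gamma+\ln(2N/p))$, where $c_1$ is a sufficiently large absolute constant. Then, with probability at least $1-p$,
$$\|x\|_2\le5\|Ax\|_2+\frac{\|x\|_1}{4\sqrt k}\qquad\text{for all }x\in\mathbb R^N. \tag{12}$$

*Proof.* Let $Z=(z_l)$ be the sample and $Z'=(z_l')$ an independent copy. Denote their empirical measures by $\hat\mu$ and $\hat\mu'$, and put $\nu=(\hat\mu+\hat\mu')/2$. Let $\pi'_\nu$ be the prior of Lemma 1 for $\pi$, $\nu$, the full index set, and $\theta=10^{-4}$. Define
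$$\begin{aligned}
\Psi_1(Z)&=\mathbb E_{C\sim\pi}\exp\big(m\hat\mu(C)-2m\mu(C)\big),\\
\Psi_2(Z)&=\mathbb E_{Z'}\,\mathbb E_{B\sim\pi'_\nu}\exp\Big(\frac m3\big(\hat\mu'(B)-2\hat\mu(B)\big)\Big).
\end{aligned}$$
We have $\mathbb E\Psi_1\le1$, because $1+(e-1)\mu(C)\le e^{2\mu(C)}$.

To bound $\mathbb E\Psi_2$, exchange $z_l$ and $z_l'$ with probability $1/2$, independently for each $l$. This changes neither $\nu$ nor the law of $(Z,Z')$. For fixed $B$, averaging over the exchanges gives a product of $m$ factors. Each factor equals $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, and so is at most $1$. Thus $\mathbb E\Psi_2\le1$.

By Markov's inequality, $\Psi_1+\Psi_2\le2/p$ with probability at least $1-p$. Fix such a sample $Z$. Now take any $x$ with its cover $\mathbf C$, and put
$$\Delta=\big(\Gamma+\ln(2N/p)\big)\|x\|_1^2/m .$$
For each $Z'$, let $\mathbf B$ be the refinement of $\mathbf C$ with respect to $\nu$. Expectations below are over $Z'$ and the random sets, and sums are over $T(x)$. The law of $C_t$ does not depend on $Z'$, so $C_t$ is independent of $Z'$.

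By (7),
$$\mathbb E\hat\mu(C_t)\le2\,\mathbb E\mu(C_t)+\frac{D(C_t\|\pi)+\ln(2/p)}m .$$
Also $\mathbb E\hat\mu'(C_t)=\mathbb E\mu(C_t)$ and $\sum_tt\le2\|x\|_1^2$. Hence
$$\sum_tt\,\mathbb E\big[2\nu(C_t)\big]\le27\|x\|_*^2+c\Delta. \tag{13}$$
Next apply (7) to $B_t$ for each fixed $Z'$, and average over $Z'$ using Jensen's inequality. With (9) and the bound on $\Psi_2$, this gives
$$\sum_tt\,\mathbb E\big[\hat\mu'(B_t)-2\hat\mu(B_t)\big]\le c\Delta. \tag{14}$$

Since $\hat\mu\le2\nu$ and $\hat\mu'\le2\nu$, the inequalities (8) imply
$$\hat\mu'(C_t\cap\{f_x^2\ge t\})\le\big[\hat\mu'(B_t)-2\hat\mu(B_t)\big]+2\hat\mu\{f_x^2\ge t/4\}+6\theta\nu(C_t).$$
Multiply by $t$, sum, and take expectations. By independence and (6), the left side becomes at least $\|x\|_2^2-\operatorname{loss}\mathbf C$. On the right, use (14), (6) and (13). We obtain
$$\|x\|_2^2\le16\|Ax\|_2^2+\Big(\frac1{80}+81\theta\Big)\|x\|_*^2+c\Delta .$$
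The coefficient of $\|x\|_*^2$ is less than $1/40$. For $c_1$ large, $c\Delta\le\|x\|_1^2/(40k)$. Therefore
$$\tfrac{39}{40}\|x\|_2^2\le16\|Ax\|_2^2+\frac{\|x\|_1^2}{20k},$$
which implies (12). ∎

## 3 Compressed Sensing of Tensors

### 3.1 Tensor Notation

Assume $N_i\ge2$ for all $i$, and write $[n]=\{1,\dots,n\}$. We identify $\mathcal X$ with its vector of entries $x=(x_\alpha)$, where $\alpha\in[N_1]\times\cdots\times[N_d]$. Thus $\|\mathcal X\|_F=\|x\|_2$ and $\|\mathcal X\|_1=\|x\|_1$.

**Definition 2 (Slice and Box).** The *slice* $(i,a)$ is the set $\{\alpha:\alpha_i=a\}$. A *box of width $K$* is a set $S_1\times\cdots\times S_d$ with $S_i\subset[N_i]$ and $1\le|S_i|\le K$.

**Definition 3 (Diagonal Measurements).** Let $U_i\in\{\pm1\}^{m\times N_i}$, $i\in[d]$, have jointly independent uniform entries. With $\mathcal Y$ as in (3), put
$$\mathcal A(\mathcal X)=m^{-1/2}(y_{l,\dots,l})_{l\in[m]},\qquad y_{l,\dots,l}=\sum_\alpha x_\alpha\prod_{i=1}^dU_i(l,\alpha_i).$$

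The matrix of $\mathcal A$ has columns of unit norm and is specified by $m\sum_iN_i$ bits. It is the matrix $A$ of Section 2.3 for
$$\Omega=\{\pm1\}^{N_1}\times\cdots\times\{\pm1\}^{N_d},\qquad\phi_\alpha(z)=\prod_{i=1}^dz_{i,\alpha_i},$$
with $\mu$ uniform. We use this system from now on, and $H$ is as in (5).

### 3.2 Covers of Tensors

We begin with tensors supported in a narrow box.

**Lemma 2.** For every integer $r\ge2$ there is a prior $\pi_r^{\rm box}$ such that every $x$ supported in a box of width $r^3$ has a cover $\mathbf B$ with
$$\operatorname{loss}\mathbf B\le e^{-r}\|x\|_*^2,\qquad\operatorname{size}\mathbf B\le9\|x\|_*^2,\qquad\operatorname{cost}_{\pi_r^{\rm box}}\mathbf B\le c\,r^3H\|x\|_1^2 .$$

*Proof.* Let $\kappa=\min\{k,9^d\}$ and $R=4\kappa e^r$. Put $C_t=\Omega$ if $t\le R\|x\|_*^2$, and $C_t=\emptyset$ otherwise. This cover has size at most $2R\|x\|_*^2$. Its cost for the uniform prior on $\{\emptyset,\Omega\}$ is at most $4\|x\|_1^2$.

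If $\kappa=k$, its loss is zero, since $\|x\|_1^2\le k\|x\|_*^2$. Otherwise we use Bonami's inequality [20, Chapter 9]: a polynomial $f$ of degree at most $d$ in independent signs satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$. With Markov's inequality and (6), it gives
$$\operatorname{loss}\mathbf C\le\sum_{t>R\|x\|_*^2}\frac{9^d\|x\|_2^4}t\le\tfrac12e^{-r}\|x\|_*^2 .$$

Apply Lemma 1 with $\nu=\mu$, $\theta=e^{-r}/(4R)$, and $J$ equal to the box. The required loss and size follow from (10). In (9) we have
$$\ln(4/\theta)\le c\,r\min\{d,\ln2k\},\qquad\ln(2|J|)\le c\,d\ln r .$$
The resulting prior depends on the box. There are at most $N^{r^3}$ boxes, and we let $\pi_r^{\rm box}$ be the average of their priors. This increases the cost by at most $2r^3\ln N\,\|x\|_1^2$. ∎

Every tensor is the sum of such a tensor and of pieces with small $\ell_1$ norm. Moreover, $f_x$ is rarely large unless the square function of the pieces is large.

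**Lemma 3.** Let $x\ne0$ and let $r\ge2$ be an integer. There is a decomposition $x=x_0+x_1+\cdots+x_n$ into tensors with disjoint supports such that:

1. $x_0$ is supported in a box of width $r^3$;
2. $\|x_u\|_1\le r^{-3}\|x\|_1$ for $u\ge1$;
3. the function $V=\sum_{u=0}^nf_{x_u}^2$ satisfies
$$\sum_tt\,\mu\Big\{f_x^2\ge t,\ V<\frac t{8r}\Big\}\le256\,e^{-r}\|x\|_2^2. \tag{15}$$

The proof is in the Appendix. We now combine covers of the pieces. Up to logarithms, combining them multiplies their cost by $r^2$, whereas splitting divides the sum of the squared $\ell_1$ norms by $r^3$. This is why the depth of the recursion does not appear in the result.

**Theorem 2.** There is an absolute constant $r_0$ such that, for every integer $r\ge r_0$, there is a prior $\pi_r$ for which every $x$ has a cover $\mathbf B$ with
$$\operatorname{loss}\mathbf B\le e^{-r/2}\|x\|_*^2,\qquad\operatorname{size}\mathbf B\le9\|x\|_*^2,\qquad\operatorname{cost}_{\pi_r}\mathbf B\le r^6H\|x\|_1^2. \tag{16}$$

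*Proof.* We show by induction on $s$ that, for all $r\ge r_0$, there is a prior $\pi_{r,s}$ which serves all $s$-sparse tensors. The case $s=0$ is trivial, and $s=N$ is the theorem. The constants $c$ below do not depend on $r$, $s$ or $r_0$.

Let $x\ne0$ be $s$-sparse. Decompose it by Lemma 3, omit the zero pieces, and put $\rho_u=\|x_u\|_1/\|x\|_1$. Then
$$\sum_u\rho_u=1,\qquad\sum_u\|x_u\|_*^2\le\|x\|_*^2 .$$
For $u\ge1$ we have $\rho_u<1$, so $x_u$ is $(s-1)$-sparse. Cover it using the induction hypothesis with parameter $2r$. Cover $x_0$ using Lemma 2. Denote these covers by $\mathbf B_u=(B_{u,v})_{v\in T(x_u)}$. Each has loss at most $e^{-r}\|x_u\|_*^2$ and size at most $9\|x_u\|_*^2$. For the prior $\bar\pi=\frac12(\pi_r^{\rm box}+\pi_{2r,s-1})$,
$$\operatorname{cost}_{\bar\pi}\mathbf B_0\le c\,r^3H\rho_0^2\|x\|_1^2,\qquad
\operatorname{cost}_{\bar\pi}\mathbf B_u\le2(2r)^6H\rho_u^2\|x\|_1^2\quad(u\ge1). \tag{17}$$

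Let $b_{u,v}(z)=\mathbb P(z\in B_{u,v})$, and define
$$G(z)=\sum_{u,v}v\,b_{u,v}(z),\qquad
\ell(z)=\sum_{u,v}v\,\mathbf 1\{f_{x_u}(z)^2\ge v\}\big(1-b_{u,v}(z)\big).$$
Their integrals are the total size and the total loss of the covers $\mathbf B_u$. Hence
$$\int G\,d\mu\le9\|x\|_*^2,\qquad\int\ell\,d\mu\le e^{-r}\|x\|_*^2. \tag{18}$$

*A preliminary cover.* We sample the sets $B_{u,v}$, as in Maurey's empirical method. For $t\in T(x)$, let $I_t$ be the finite set of pairs $(u,v)$ with $v\in T(x_u)$ and
$$\frac{\rho_ut}{64r}<v\le t .$$
Independently for each pair in $I_t$, draw a Poisson number, with mean $16r^2v/t$, of independent copies of $B_{u,v}$. Let $C_t'$ be the union of all the sets drawn. Then
$$\mathbb P(z\notin C_t')=\exp\Big(-\frac{16r^2}t\sum_{(u,v)\in I_t}v\,b_{u,v}(z)\Big). \tag{19}$$
Let $C_t$ be the intersection of two independent copies of $C_t'$.

*Size.* By (19), $\mathbb P(z\in C_t)\le\min\{1,16r^2G(z)/t\}^2$. By (6), $\sum_tt\min\{1,y/t\}^2\le4y$ for $y\ge0$. Thus (18) gives
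$$\operatorname{size}\mathbf C\le576\,r^2\|x\|_*^2. \tag{20}$$

*Loss.* For every $u$ and $z$, (6) gives
$$\sum_{v:\,(u,v)\in I_t}v\,\mathbf 1\{f_{x_u}(z)^2\ge v\}\ge\min\{f_{x_u}(z)^2,t\}-\frac{\rho_ut}{32r}.$$
Summing over $u$, we get
$$\sum_{(u,v)\in I_t}v\,b_{u,v}(z)\ge\min\{V(z),t\}-\frac t{32r}-\ell(z).$$
If $V(z)\ge t/(8r)$ and $\ell(z)\le t/(32r)$, the right side is at least $t/(16r)$. In that case (19) gives $\mathbb P(z\notin C_t)\le2e^{-r}$. Consequently
$$\mathbb E\mu(\{f_x^2\ge t\}\setminus C_t)\le\mu\Big\{f_x^2\ge t,\ V<\frac t{8r}\Big\}+\mu\{32r\ell>t\}+2e^{-r}\mu\{f_x^2\ge t\}.$$
Using (15), (6) and (18), we conclude that
$$\operatorname{loss}\mathbf C\le(260+64r)\,e^{-r}\|x\|_*^2. \tag{21}$$

*Cost.* Form a random set by choosing $j\ge0$ with probability $2^{-j-1}$ and taking the union of $j$ independent sets with law $\bar\pi$. Let $\pi^\cup$ be its law, and let $\pi^\cap$ be the law of the intersection of two independent copies. Neither prior depends on $x$.

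Condition on the Poisson numbers that define $C_t'$, and let $j$ be their sum. The relative entropy of $C_t'$ with respect to $\pi^\cup$ is then at most $(j+1)\ln2$ plus the sum of $D(B_{u,v}\|\bar\pi)$ over the $j$ sets drawn. By convexity,
$$D(C_t'\|\pi^\cup)\le1+\frac{16r^2}t\sum_{(u,v)\in I_t}v\big(1+D(B_{u,v}\|\bar\pi)\big).$$
Also $D(C_t\|\pi^\cap)\le2D(C_t'\|\pi^\cup)$. A given pair $(u,v)$ belongs to $I_t$ for at most $\log_2(128r/\rho_u)$ values of $t$. Therefore
$$\operatorname{cost}_{\pi^\cap}\mathbf C\le6\|x\|_1^2+32r^2\sum_u\log_2\frac{128r}{\rho_u}\,\operatorname{cost}_{\bar\pi}\mathbf B_u .$$
The function $\rho\mapsto\rho\log_2(128r/\rho)$ is increasing on $(0,1]$, and $\rho_u\le r^{-3}$ for $u\ge1$. Hence
$$\rho_0^2\log_2\frac{128r}{\rho_0}\le c\ln r,\qquad\sum_{u\ge1}\rho_u^2\log_2\frac{128r}{\rho_u}\le c\,r^{-3}\ln r .$$
Together with (17), these estimates give
$$\operatorname{cost}_{\pi^\cap}\mathbf C\le c\,r^5(\ln r)H\|x\|_1^2. \tag{22}$$

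*Refinement.* Apply Lemma 1 to $\mathbf C$ with the prior $\pi^\cap$, $\nu=\mu$, $\theta=e^{-r}$, and the full index set. Let $\pi_{r,s}$ be the resulting prior. By (9), (10) and (20)–(22),
$$\begin{aligned}
\operatorname{loss}\mathbf B&\le(260+64r+576r^2)e^{-r}\|x\|_*^2,\\
\operatorname{size}\mathbf B&\le(8+576r^2e^{-r})\|x\|_*^2,\\
\operatorname{cost}_{\pi_{r,s}}\mathbf B&\le c\,r^5(\ln r)H\|x\|_1^2 .
\end{aligned}$$
These bounds imply (16) for all $r\ge r_0$, once $r_0$ is a sufficiently large absolute constant. ∎

### 3.3 Noiseless Recovery

#### 3.3.1 Generalized Tensor Compressed Sensing – Diagonal Recovery (GTCS-D)

We can now prove the main result.

**Theorem 3 (GTCS-D).** There is an absolute constant $c_0$ with the following property. Let $d,k\ge1$, $N_1,\dots,N_d\ge2$ and $0<p<1$. Let $\mathcal A$ be as in Definition 3, with
$$m\ge c_0k\Big(\ln N+d\min\{d,\ln2k\}+\ln\frac2p\Big).$$
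With probability at least $1-p$, all tensors $\mathcal W$ satisfy
$$\|\mathcal W\|_F\le5\|\mathcal A(\mathcal W)\|_2+\frac{\|\mathcal W\|_1}{4\sqrt k}. \tag{23}$$
On this event $\mathcal A$ has NSP$_k$, and every $k$-sparse $\mathcal X$ is the unique solution of
$$\min_{\mathcal Z}\|\mathcal Z\|_1\quad\text{s.t.}\quad\mathcal A(\mathcal Z)=\mathcal A(\mathcal X).$$
In particular, if $d\ge2$ and $k\le\min_iN_i$, these conclusions hold with probability at least $1-1/N$ whenever
$$m\ge10c_0\,k\ln(N/k). \tag{24}$$

*Proof.* Apply Theorem 2 with a fixed integer $r\ge\max\{r_0,9\}$, so that $e^{-r/2}\le1/80$. Theorem 1 with $\Gamma=r^6H$ then gives (23).

If $\mathcal A(\mathcal W)=0$ and $|S|\le k$, then
$$\|\mathcal W_S\|_1\le\sqrt k\,\|\mathcal W\|_F\le\tfrac14\|\mathcal W\|_1 .$$
This implies NSP$_k$, and hence unique recovery.

Finally, suppose $d\ge2$ and $k\le\min_iN_i$. Then $d\ln2k\le\sum_i\ln(2N_i)\le2\ln N$ and $k\le\sqrt N$. For $p=1/N$ it follows that $H+\ln(2/p)\le5\ln N\le10\ln(N/k)$. ∎

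#### 3.3.2 Serial and Parallelizable Recovery with Grouped Modes

Smaller reconstruction problems can be obtained in exchange for more measurements.

**Corollary 1.** Let $k\le\min_iN_i$. Partition the modes into $g$ nonempty groups, and let $M_j$ be the product of the dimensions in group $j$. Apply diagonal measurements with $\lceil ck\ln(gM_j/p)\rceil$ rows within group $j$, where $c$ is sufficiently large, and take the Kronecker product of these $g$ maps.

With probability at least $1-p$, the serial and parallelizable procedures of [1] both recover every $k$-sparse tensor. They use
$$\prod_{j=1}^g\big\lceil ck\ln(gM_j/p)\big\rceil$$
rank-one measurements and solve $\ell_1$ problems in at most $\max_jM_j$ variables.

*Proof.* For group $j$, the quantity $H$ is at most $3\ln M_j$. By Theorem 3 and a union bound, all $g$ maps have NSP$_k$. Regard $\mathcal X$ as a $k$-sparse tensor of order $g$. The GTCS-S and GTCS-P theorems of [1] state that such a tensor is recovered by $\ell_1$ problems in the individual factors whenever every factor has NSP$_k$. ∎

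The choice $g=d$ is the scheme of [1], and $g=1$ is GTCS-D.

### 3.4 Recovery in the Presence of Noise

Let $\sigma_k(\mathcal X)$ be the $\ell_1$ distance from $\mathcal X$ to the set of $k$-sparse tensors. The next theorem makes no assumption on the distribution of the noise.

**Theorem 4 (GTCS-D in the presence of noise).** Suppose that (23) holds. Let $\mathcal X$ be any tensor, and let $y=\mathcal A(\mathcal X)+e$ with $\|e\|_2\le\varepsilon$. Every solution $\hat{\mathcal X}$ of
$$\min_{\mathcal Z}\|\mathcal Z\|_1\quad\text{s.t.}\quad\|\mathcal A(\mathcal Z)-y\|_2\le\varepsilon$$
satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F\le\frac{\sigma_k(\mathcal X)}{\sqrt k}+20\varepsilon .$$

*Proof.* Let $\mathcal W=\hat{\mathcal X}-\mathcal X$, and let $S$ index $k$ entries of $\mathcal X$ of largest modulus. Since $\mathcal X$ is feasible, $\|\mathcal A(\mathcal W)\|_2\le2\varepsilon$ and $\|\hat{\mathcal X}\|_1\le\|\mathcal X\|_1$. The second inequality gives $\|\mathcal W_{S^c}\|_1\le\|\mathcal W_S\|_1+2\sigma_k(\mathcal X)$. Thus
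$$\|\mathcal W\|_1\le2\sqrt k\,\|\mathcal W\|_F+2\sigma_k(\mathcal X).$$
Substitution in (23) yields
$$\|\mathcal W\|_F\le10\varepsilon+\tfrac12\|\mathcal W\|_F+\frac{\sigma_k(\mathcal X)}{2\sqrt k},$$
and the claim follows. ∎

### 3.5 Tensor Compressibility

We compare (5) with four lower bounds.

*Arbitrary measurements.* If $\ell_1$-minimization recovers all $2s$-sparse vectors in $\mathbb R^N$ from $m$ linear measurements, then $m\ge s\ln(N/4s)/\ln9$ [2, Theorem 10.11]. Hence (24) has the optimal order, and separability costs only an absolute constant.

*The full measurement tensor.* Suppose that (3) is injective on $k$-sparse tensors. Restricting to tensors supported in one mode-$i$ fiber shows that any $\min\{2k,N_i\}$ columns of $U_i$ are independent. Hence $\mathcal Y$ has at least $\prod_i\min\{2k,N_i\}$ entries. This applies to KCS as well as to GTCS.

*The failure probability.* Let $k=2^j$ with $1\le j\le d$. Take the outer product of $j$ copies of $e_1+e_2$ and $d-j$ copies of $e_1$. This tensor is $k$-sparse, and each diagonal measurement of it vanishes with probability $1-1/k$. It lies in $\ker\mathcal A$ with probability $(1-1/k)^m\ge e^{-2m/k}$. The term $k\ln(1/p)$ in (5) is therefore necessary.

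*Short modes.* If all $N_i=2$, the rows of $\mathcal A$ are, up to sign and scaling, random rows of the Walsh–Hadamard matrix. For fixed $p$, condition (5) then has order $k\ln(2k)\ln N$. When $k=N^\beta$ with fixed $0<\beta<1$, this matches the lower bound of [10] for random Walsh–Hadamard rows. Thus the second term of $H$ cannot be deleted for all shapes.

## 4 Conclusion

In the range of sparsities considered in [1], separable Bernoulli measurements compress as well as unstructured ones, for tensors of every order. Keeping only the diagonal of the measurement tensor lowers the count from $(2ck)^d\prod_i\ln(N_i/k)$ to $O(k\ln(N/k))$, and the reconstruction error has absolute constants.

We have not optimized $c_0$. We proved the lower estimate (23), which is all that $\ell_1$-minimization needs, and not a two-sided restricted isometry property. The decoder takes time polynomial in $N$. Whether the same measurement count admits a stable decoder running in time polynomial in $k$ and $\sum_iN_i$ is not settled here.

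## Appendix

*Proof of Lemma 3.* Call a slice *light* if the restriction of $x$ to it has $\ell_1$ norm at most $r^{-3}\|x\|_1$, and *heavy* otherwise. Each mode has fewer than $r^3$ heavy slices. Number the light slices of all modes $1,\dots,n$ in any order.

Let $x_0$ consist of the entries that lie in no light slice. For $u\ge1$, let $x_u$ consist of the entries for which $u$ is the last light slice containing them. Assertions 1 and 2 follow at once.

If light slice $u$ is $(i,a)$, write $\zeta_u=z_{i,a}$. Let $\mathcal F_u$ be generated by $\zeta_1,\dots,\zeta_u$ and the signs belonging to all heavy slices. Then $f_{x_0}$ is $\mathcal F_0$-measurable. For $u\ge1$ we have $f_{x_u}=\zeta_uh_u$, where $h_u$ is $\mathcal F_{u-1}$-measurable. Hence
$$M_u=f_{x_0}+\cdots+f_{x_u}$$
is a martingale with $M_n=f_x$, and $V=M_0^2+\sum_{u\ge1}h_u^2$.

We use the exponential good-$\lambda$ argument of Chang, Wilson and Wolff [21]. Since $\cosh y\le e^{y^2/2}$, for every real $\beta$ and every $j$,
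$$\mathbb E\Big[\exp\Big(\beta\sum_{u>j}\zeta_uh_u-\frac{\beta^2}2\sum_{u>j}h_u^2\Big)\,\Big|\,\mathcal F_j\Big]\le1 .$$
Markov's inequality with $\beta=\pm4r/\sqrt t$ gives
$$\mathbb P\Big(|M_n-M_j|\ge\frac{\sqrt t}2,\ \sum_{u>j}h_u^2\le\frac t{8r}\,\Big|\,\mathcal F_j\Big)\le2e^{-r}. \tag{25}$$

Let $\tau$ be the first $u$ with $|M_u|\ge\sqrt t/4$. Consider the event $\{f_x^2\ge t,\ V<t/(8r)\}$. On it, $|M_0|$ and all $|h_u|$ are less than $\sqrt t/4$, because $r\ge2$. Therefore $1\le\tau\le n$ and $|M_\tau|\le\sqrt t/2$, so $|M_n-M_\tau|\ge\sqrt t/2$.

Apply (25) on each event $\{\tau=j\}$ and sum over $j$. With $M^*=\max_u|M_u|$, this gives
$$\mu\Big\{f_x^2\ge t,\ V<\frac t{8r}\Big\}\le2e^{-r}\mu\{16(M^*)^2\ge t\}.$$
By (6) and Doob's inequality,
$$\sum_tt\,\mu\{16(M^*)^2\ge t\}\le32\,\mathbb E(M^*)^2\le128\|x\|_2^2 .$$
This proves (15). ∎

## References

1. Friedland, S., Li, Q., Schonfeld, D., Bernal, E. A.: Two algorithms for compressed sensing of sparse tensors. arXiv:1404.1506
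2. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013
3. Duarte, M. F., Baraniuk, R. G.: Kronecker compressive sensing. IEEE Trans. Image Process. 21, 2012
4. Jokar, S., Mehrmann, V.: Sparse representation of solutions of Kronecker product systems. arXiv:0902.4587
5. Dasarathy, G., Shah, P., Bhaskar, B. N., Nowak, R.: Sketching sparse matrices. arXiv:1303.6544
6. Roth, I., Flinth, A., Kueng, R., Eisert, J., Wunder, G.: Hierarchical restricted isometry property for Kronecker product measurements. arXiv:1801.10433
7. He, Y., Joseph, G.: A hierarchical view of structured sparsity in Kronecker compressive sensing. arXiv:2409.08699
8. Haviv, I., Regev, O.: The restricted isometry property of subsampled Fourier matrices. Proc. SODA, 2016
9. Brugiapaglia, S., Dirksen, S., Jung, H. C., Rauhut, H.: Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. Appl. Comput. Harmon. Anal. 53, 2021
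10. Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., Rao, S.: An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. Proc. FOCS, 2019
11. Lecué, G., Mendelson, S.: Sparse recovery under weak moment assumptions. J. Eur. Math. Soc. 19, 2017
12. Dai, G., He, Y., Wang, K., Zhu, Y.: Concentration of bounded sparse chaoses and sparse Khatri–Rao embeddings. arXiv:2609.28875
13. Choi, B., Iwen, M., Volkmer, T.: Sparse harmonic transforms II: best $s$-term approximation guarantees for bounded orthonormal product bases in sublinear-time. arXiv:1909.09564
14. Cheraghchi, M., Indyk, P.: Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648
15. Ben-Or, M., Tiwari, P.: A deterministic algorithm for sparse multivariate polynomial interpolation. Proc. STOC, 1988
16. Bourgain, J.: An improved estimate in the restricted isometry problem. Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, 2014
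17. Kivinen, J., Warmuth, M. K.: Exponentiated gradient versus gradient descent for linear predictors. Inform. and Comput. 132, 1997
18. Floyd, S., Warmuth, M. K.: Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning 21, 1995
19. Catoni, O.: PAC-Bayesian Supervised Classification. IMS Lecture Notes Monogr. Ser. 56, 2007
20. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, 2014
21. Chang, S.-Y. A., Wilson, J. M., Wolff, T. H.: Some weighted norm inequalities concerning the Schrödinger operators. Comment. Math. Helv. 60, 1985
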